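# The Sharp Worst-Case Error of Large-Scale Nyström Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method can use many columns if its inner SVD is replaced by a randomized one. Li, Kwok and Lu proposed this scheme and bounded its expected spectral error. However, their bound contains a factor that grows with the number $m$ of sampled columns, and an additive term of order $1/\sqrt m$ that does not improve with the rank $k$. In this paper, we determine the worst-case error of the scheme. With over-sampling $2\le p\le k$ and $q$ power iterations, the normalized excess over the best rank-$k$ error has order

$$\frac1k\min\Big\{1,\frac{\log(2k/p)}{q}\Big\}+\sqrt{\frac{\log k}{km}}+\frac{\log k}{m}.$$

No eigengap or coherence assumption is made. For large ranks, we also find the leading constant, which has a phase transition. When $p$ is fixed and $m\gg k\log k$, the scheme matches the worst-case error of the standard Nyström method precisely when $2q+1\ge(1-o(1))\sqrt{2m\log k/k}$.

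## 1. Introduction

Kernel PCA, spectral clustering and manifold learning all rely on the leading eigenvectors of an $n\times n$ positive semidefinite (psd) matrix $G$. When $G$ is too large to form, a common remedy is the Nyström method (Williams & Seeger, 2001; Drineas & Mahoney, 2005). It reads $m$ columns and decomposes only an $m\times m$ submatrix.

For large $m$, this decomposition is itself costly. Li et al. (2010; 2015) therefore replaced it by the randomized SVD of Halko et al. (2011). The main theorem of Li et al. (2010) states that the output $\hat G$ satisfies

$$\mathbb E\|G-\hat G\|_2\le\zeta^{1/q}\|G-G_k\|_2+(1+\zeta^{1/q})\frac{n}{\sqrt m}G^*_{ii}.\tag{1}$$

Here $G_k$ is a best rank-$k$ approximation, $G^*_{ii}=\max_iG_{ii}$, and $\zeta=1+\sqrt{k/(p-1)}+e\sqrt{(k+p)(m-k)}/p$.

However, (1) does not tell us how to choose $m$ and $q$. For fixed $q$, its first term deteriorates as more columns are sampled. Its second term is of no use when $m\le k^2$, since it then exceeds the largest possible value of $\|G-G_k\|_2$. Later work improved the analysis of each stage, and also treated related two-stage schemes (Section 2). To our knowledge, the worst-case excess error of the combination was not known, even up to a constant factor.

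In this paper, we first give a dimension-free bound for every psd matrix (Theorem 1). We then show that it yields the correct worst-case order in all four parameters $k,p,q,m$ (Theorem 2), and the correct leading constant for large ranks (Theorem 3). The sharp constant for the standard Nyström method follows as well. The key step is an interpolation inequality, which lets the exponent of the power iteration serve as the moment order in the analysis of the sample.

Section 2 reviews earlier bounds, and Section 3 states the algorithm and the results. Section 4 describes the extremal matrices, and Section 5 concludes. All proofs are in the appendices.

**Notations** We write $A^+$, $\mathrm{Tr}(A)$, $\|A\|_2$ and $\|A\|_F$ for the pseudo-inverse, trace, spectral norm and Frobenius norm. The $i$th largest eigenvalue is $\lambda_i(A)$, and $\preceq$ is the psd order. A Gaussian matrix has independent standard normal entries. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $a\sim b$ means $a/b\to1$. Logarithms are natural. Throughout, $G\neq0$ and

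$$\ell=k+p,\qquad r=2q+1,\qquad\lambda=\|G-G_k\|_2,\qquad\delta=\frac nmG^*_{ii},$$

where $k,q\ge1$, $p\ge2$ and $\ell\le m\le n$.

## 2. Related Works

### 2.1. Nyström Method

Let $C$ consist of $m$ uniformly sampled columns of $G$, and let $W$ be the corresponding principal submatrix. The standard rank-$k$ approximation is $\tilde G_k=CW_k^+C^T$. The analysis of Kumar et al. (2009) gives $\mathbb E\|G-\tilde G_k\|_2\le\lambda+2nG^*_{ii}/\sqrt m$.

A faster additive rate follows from work on subspace learning. For independent samples, Theorem 3.1 of Rudi et al. (2013) gives $\|G-\tilde G_k\|_2\le9\max\{\lambda_k(G),9\delta\log(m/\eta)\}$ with probability $1-\eta$. Because of the leading factor, this does not control the excess over $\lambda$. We borrow their idea of comparing a covariance matrix with a regularized sample covariance.

Other bounds concern the untruncated approximation $CW^+C^T$, under incoherence (Gittens, 2011), leverage score sampling (Musco & Musco, 2017), or bounded entries (Bhattacharjee et al., 2026). That approximation has rank up to $m$, and it needs the full factorization of $W$ which the present scheme avoids.

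### 2.2. Randomized Low-Rank Approximation

The randomized SVD projects a matrix onto the range of a power of that matrix applied to a Gaussian block. The analysis of Halko et al. (2011) was refined by Witten & Candès (2015), Tropp & Webber (2023), and Epperly & Webber (2026). These works measure the error on the matrix being iterated. Here the iteration is applied to $W$, while the error is measured on $G$.

The closest recent work is that of Chenakkod & Dereziński (2026, Theorem 2.5). They study the same two-stage construction with a sparse sketch in place of column sampling, using $\tilde O(1/\varepsilon)$ iterations for accuracy parameter $\varepsilon$. Their algorithm reads the whole matrix, and the guarantee holds up to logarithmic factors. The randomized SVD has also been studied in signal-plus-noise models (Zhang & Tang, 2022; Romanov, 2023). The thresholds found there are governed by a signal-to-noise ratio.

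## 3. Algorithm

### 3.1. The Two-Stage Scheme as a Projection

Algorithm 1 computes the approximation for which (1) is stated, namely equation (6) of Li et al. (2010). Its rank is at most $\ell$.

**Algorithm 1** Nyström with randomized SVD (Li et al., 2010).

1. Sample $m$ columns uniformly without replacement, and form $C$ and $W$.
2. Draw an $m\times\ell$ Gaussian matrix $\Omega_0$.
3. Compute an orthonormal basis $Q$ of the range of $W^q\Omega_0$.
4. Return $\hat G=CQ(Q^TWQ)^+Q^TC^T$ in factored form.

Write $G=X^TX$, let $X_S$ contain the sampled columns of $X$, and put

$$\Sigma=XX^T,\qquad\hat\Sigma=\frac nmX_SX_S^T.$$

Since $C=X^TX_S$ and $W=X_S^TX_S$, we have $\hat G=X^TPX$, where $P$ is the orthogonal projector onto the range of $X_SW^q\Omega_0$. If $X_S=UDV^T$ is a thin SVD, then $X_SW^q\Omega_0=UD^rV^T\Omega_0$. Given the sample, this range is thus distributed as the range of $\hat\Sigma^{r/2}\Omega$, for a Gaussian $\Omega$ with $\ell$ columns. Hence, in distribution,

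$$\|G-\hat G\|_2=\max\{v^T\Sigma v:\ \|v\|\le1,\ \Omega^T\hat\Sigma^{r/2}v=0\}.\tag{2}$$

### 3.2. Error Analysis

#### 3.2.1. A Bound for Every Matrix

The difficulty in (2) is that $\Sigma$ and $\hat\Sigma$ do not commute, so a comparison between them does not pass to their powers. Fix $\mu>0$. Let $B$ be obtained from $\hat\Sigma$ by raising all eigenvalues below $\mu$ to $\mu$, and set $K=B^{-1/2}\Sigma B^{-1/2}$. We first average over $\Omega$ alone.

**Proposition 1.** *For every sample and every real $s\in[2,r]$,*

$$\mathbb E_\Omega\|G-\hat G\|_2\le(120\,\tau\omega)^{1/s},$$

*where*

$$\tau=\mu^s+\frac1p\sum_{i>k}\lambda_i(\hat\Sigma)^s,\qquad\omega=\lambda_1(K)^s+\frac1p\sum_{i\le\ell}\lambda_i(K)^s.$$

Averaging over the sample then gives our replacement for (1).

**Theorem 1.** *Let $\mu>0$ satisfy $\mu\ge\lambda$, and let $2\le s\le 2q+1$. Put $\nu=\delta/\mu$, $d=\mathrm{Tr}(G)/\mu$, $d_k=\mathrm{Tr}(G-G_k)/\mu$, and*

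$$\kappa_j=\inf_{t\ge s}\ e^{t\nu/2}\Big(2+\frac{dt^2\nu}{j}\Big)^{1/t}.$$

*Then the output of Algorithm 1 satisfies*

$$\mathbb E\|G-\hat G\|_2\le\mu e^{s\nu/2}\Big[120\Big(1+\frac{2d_k}p\Big)\Big(\kappa_1^s+\frac\ell p\kappa_\ell^s\Big)\Big]^{1/s}.\tag{3}$$

One choice of the free parameters gives a closed form.

**Corollary 1.** *Let $d_*=k+2+\mathrm{Tr}(G)/\max\{\lambda,\delta\}$, so that $d_*\le2m$. Then*

$$\mathbb E\|G-\hat G\|_2\le\xi^{1/(2q+1)}\Big(\sqrt{\|G-G_k\|_2}+9\sqrt{\tfrac{n\log d_*}{m}G^*_{ii}}\Big)^2,$$

*where*

$$\xi=120\Big(2+\frac kp\Big)\Big(1+\frac{2\,\mathrm{Tr}(G-G_k)}{p\max\{\lambda,\delta\log d_*\}}\Big).$$

For $m\ge2k$ we have $\xi\lesssim\zeta^2$. Unlike $\zeta$, the factor $\xi$ is controlled by the effective rank of $G-G_k$, however large $m$ is. A bound of this general shape could also be assembled from separate analyses of the two stages. The finer form (3) is what gives the sharp constant below.

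#### 3.2.2. The Worst Case

Define the worst-case excess error

$$\mathcal E=\sup_{n\ge m}\ \sup_{G}\ \frac{\mathbb E\|G-\hat G\|_2-\|G-G_k\|_2}{nG^*_{ii}},$$

where $G$ ranges over the nonzero $n\times n$ psd matrices. Let $\mathcal E_{\rm std}$ be the same quantity for $\tilde G_k$, and put $L=\log(2k/p)$.

**Theorem 2.** *For all $2\le p\le k$, $q\ge1$ and $m\ge k+p$,*

$$\mathcal E\asymp\frac1k\min\Big\{1,\frac Lq\Big\}+\sqrt{\frac{\log k}{km}}+\frac{\log k}m.$$

Thus, for small $\varepsilon$, an excess of $\varepsilon/k$ is reached with $m\asymp k\log k/\varepsilon^2$ columns and $q\asymp L/\varepsilon$ iterations, and neither number can be reduced. To certify the same accuracy, (1) needs $m\ge4k^2/\varepsilon^2$.

The main result identifies the constant.

**Theorem 3.** *Let the parameters vary so that $k/p\to\infty$, $q/L\to\infty$ and $m/(k\log k)\to\infty$. Then*

$$\mathcal E\sim\Phi+\max\Big\{\Phi,\sqrt{\frac{2\log k}{km}}\Big\},$$

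*where, with $r=2q+1$ and $r_*=\sqrt{2mL/k}$,*

$$\Phi=\begin{cases}\dfrac{L}{kr}+\dfrac{r}{2m},&r\le r_*,\\[2mm]\sqrt{\dfrac{2L}{km}},&r\ge r_*.\end{cases}$$

By Theorem 2, the conditions on $q$ and $m$ say exactly that $\mathcal E=o(1/k)$. This is the regime in which the excess is small compared with the largest possible rank-$k$ error.

**Corollary 2.** *If $k\to\infty$ and $m/(k\log k)\to\infty$, then*

$$\mathcal E_{\rm std}\sim\sqrt{\frac{8\log k}{km}}.$$

*If also $p$ is fixed and $r/r_*\to\gamma\in(0,\infty]$, then $\mathcal E/\mathcal E_{\rm std}$ tends to $(\gamma+\gamma^{-1})/2$ for $\gamma<1$, and to $1$ for $\gamma\ge1$.*

This makes precise the claim of Li et al. (2010) that their scheme is as accurate as the standard method. In the worst case, the claim holds from the threshold $r_*$ onward, and further iterations bring no first-order gain. At the threshold, the iterations cost $O(qm^2k)=O(m^{5/2}\sqrt{k\log k})$, which is $o(m^3)$. Table 1 summarizes the comparison.

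*Table 1.* Worst-case excess error, for fixed $p$ in the regime of Theorem 3.

| Method | Bound of Kumar et al. or (1) | Asymptotic value |
|---|---|---|
| Standard Nyström | $2/\sqrt m$ | $\sqrt{8\log k/(km)}$ |
| Algorithm 1, $r\le r_*$ | $(\zeta^{1/q}-1)/k+(1+\zeta^{1/q})/\sqrt m$ | $2\log k/(kr)+r/m$ |
| Algorithm 1, $r\ge r_*$ | as above | $\sqrt{8\log k/(km)}$ |

## 4. Worst-Case Examples

### 4.1. Block Matrices

The lower bounds come from perfectly clustered data. Given masses $\pi_i>0$ with $\sum_i\pi_i\le1$, let $G$ be block diagonal with all-ones blocks of sizes $\lfloor n\pi_i\rfloor$, padded with zeros. Take the columns of $X$ to be coordinate vectors or zero. Then $\hat\Sigma/n=\mathrm{diag}(N_i/m)$, where $N_i$ counts the columns sampled from block $i$.

As $n\to\infty$, we have $\Sigma/n\to\mathrm{diag}(\pi_i)$, and the counts converge in total variation to multinomial counts. The conditional law of $P$ depends only on the counts. Since $\mathcal E$ is a supremum over $n$, we may work in this limit.

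### 4.2. Heavy and Light Blocks

Take $k$ *heavy* blocks of mass $\pi e^\theta$, where $\theta>0$, and $h>p$ *light* blocks of mass $\pi$. Let $\Delta$ be the error divided by $n$, minus the optimal value $\pi$. As $\hat G$ has rank less than $k+h$, we always have $\Delta\ge0$. Also, $\mathcal E\ge\mathbb E\Delta$.

**Proposition 2.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Condition on counts for which $i\ge1$ heavy blocks have count at most $a$, and $j\ge2p$ light blocks have count at least $b$, where $a,b>0$. Then, with probability at least $1-\eta$,*

$$\Delta\ge\pi\theta\frac{\rho}{1+\rho},\qquad\rho=c_\eta\Big(\frac ba\Big)^r\frac jp\max\Big\{1,\frac ip\Big\}.$$

Informally, this explains the transition. For small $r$, the quantity $\rho$ is largest when one uses many blocks with moderately unusual counts. For large $r$, it is largest when one uses the few most extreme blocks. The same mechanism causes freezing in the random energy model (Derrida, 1981).

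## 5. Conclusion

We determined the worst-case spectral error of the Nyström method with a randomized inner SVD. The order is found for all $2\le p\le k$, and the leading constant when $k/p\to\infty$ and the excess is $o(1/k)$. The lower bounds concern this algorithm and the standard Nyström method, rather than every method that reads $m$ columns. The numerical constants in Theorem 1 and Corollary 1 have not been optimized. The leading constant for bounded $q$ or bounded $k/p$ remains open.

## References

Ahle, T.D. Sharp and simple bounds for the raw moments of the binomial and Poisson distributions. *Statistics & Probability Letters*, 182, 2022.

Bhattacharjee, R., Musco, C., and Rutkowski, D. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

Chenakkod, S. and Dereziński, M. Accelerating power method with fast sketching for stronger low-rank approximation. arXiv:2605.09755, 2026.

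Derrida, B. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

Drineas, P. and Mahoney, M.W. On the Nyström method for approximating a Gram matrix for improved kernel-based learning. *JMLR*, 6, 2005.

Epperly, E.N. and Webber, R.J. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

Gittens, A. The spectral norm error of the naïve Nyström extension. arXiv:1110.5305, 2011.

Gross, D. and Nesme, V. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

Halko, N., Martinsson, P.-G., and Tropp, J.A. Finding structure with randomness. *SIAM Review*, 53, 2011.

Hsu, D., Kakade, S.M., and Zhang, T. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672, 2011.

Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

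Kumar, S., Mohri, M., and Talwalkar, A. Ensemble Nyström method. In *NIPS 22*, 2009.

Li, M., Kwok, J.T., and Lu, B.-L. Making large-scale Nyström approximation possible. In *ICML*, 2010.

Li, M., Bi, W., Kwok, J.T., and Lu, B.-L. Large-scale Nyström kernel matrix approximation using randomized SVD. *IEEE TNNLS*, 26, 2015.

Muirhead, R.J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Musco, C. and Musco, C. Recursive sampling for the Nyström method. In *NIPS 30*, 2017.

Romanov, E. On the noise sensitivity of the randomized SVD. arXiv:2305.17435, 2023.

Rudi, A., Canas, G.D., and Rosasco, L. On the sample complexity of subspace learning. In *NIPS 26*, 2013. Extended version, arXiv:1408.5032.

Sutter, D., Berta, M., and Tomamichel, M. Multivariate trace inequalities. *Communications in Mathematical Physics*, 352, 2017.

Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

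Tropp, J.A. and Webber, R.J. Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications. arXiv:2306.12418, 2023.

Williams, C.K.I. and Seeger, M. Using the Nyström method to speed up kernel machines. In *NIPS 13*, 2001.

Witten, R. and Candès, E. Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds. *Algorithmica*, 72, 2015.

Zhang, Y. and Tang, M. Perturbation analysis of randomized SVD and its applications to statistics. arXiv preprint, 2022.

## A. Existing Results

The first result is a special case of the Stein–Hirschman theorem (Sutter et al., 2017, Theorem 3.1), followed by Jensen's inequality.

**Proposition 3.** *For each $s>1$ there is an even probability density $\beta$ on $\mathbb R$ with the following property. Let $f$ be a vector-valued function that is bounded and continuous on $0\le\mathrm{Re}\,z\le1$ and holomorphic inside. If $\|f(\mathrm it)\|\le1$ for all real $t$, then*

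$$\|f(1/s)\|^{2s}\le\int\|f(1+\mathrm it)\|^2\beta(t)\,dt.$$

The next result is the matrix Chernoff estimate. For independent draws, it follows by iterating Corollary 3.3 of Tropp (2012) and applying Lemma 5.8 there. It passes to draws without replacement because the trace exponential is convex (Gross & Nesme, 2010).

**Proposition 4.** *Let $Y$ be the sum of $m$ matrices drawn uniformly without replacement from a finite list of matrices between $0$ and $I$. For every fixed symmetric $A$ and real $u$,*

$$\mathbb E\,\mathrm{Tr}\exp(A+uY)\le\mathrm{Tr}\exp\big(A+(e^u-1)\mathbb EY\big).$$

It applies to $Y=\Pi\hat\Sigma\Pi/\delta$ for any fixed orthogonal projector $\Pi$, with $\mathbb EY=\Pi\Sigma\Pi/\delta$.

**Proposition 5.** *Let $T_{a,g}=(\Gamma^T\Gamma)^{-1}$, where $\Gamma$ is an $(a+g)\times a$ Gaussian matrix and $g\ge2$.*

1. *The law of $T_{a,g}$ is orthogonally invariant, and its principal submatrices of order $a'$ are distributed as $T_{a',g}$. Each diagonal entry is distributed as $1/\chi^2_{g+1}$, and $\mathbb ET_{a,g}=I/(g-1)$.*
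2. *$\mathbb E\|T_{a,g}\|_2\le e^2(a+g)/(g^2-1)$.*
3. *For fixed $A,E$ and Gaussian $\Omega$, $\ \mathbb E\|A\Omega E\|_2\le\|A\|_2\|E\|_F+\|A\|_F\|E\|_2$.*

Part 1 is classical (Muirhead, 1982, Section 3.2), and it gives part 2 for $a=1$. For $a\ge2$, part 2 follows by integrating the bound $\Pr\{\|T_{a,g}\|_2\ge te^2(a+g)/(g+1)^2\}\le t^{-(g+1)/2}$ of Halko et al. (2011, Proposition A.3). Part 3 is their Proposition 10.1.

**Proposition 6.** (Joag-Dev & Proschan, 1983) *Two nondecreasing functions of disjoint sets of multinomial counts have nonpositive covariance.*

In particular, let $V$ be the number of blocks in a given group whose counts lie on a given side of a threshold. Then $\mathrm{Var}\,V\le\mathbb EV$, and the second moment method gives

$$\Pr\{V\ge1\}\ge\frac{\mathbb EV}{1+\mathbb EV},\qquad\Pr\{V<\tfrac12\mathbb EV\}\le\frac4{\mathbb EV}.\tag{4}$$

## B. Preliminaries

The first lemma bounds a power of a quadratic form by a single quadratic form. Averaging over imaginary powers is a device taken from Sutter et al. (2017).

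**Lemma 1.** *Let $B\succ0$, $\Sigma\succeq0$, $K=B^{-1/2}\Sigma B^{-1/2}$ and $s>1$. There is a real psd matrix $M$ such that $\sum_{i\le j}\lambda_i(M)\le\sum_{i\le j}\lambda_i(K)^s$ for all $j$, and*

$$(v^T\Sigma v)^s\le\|M^{1/2}B^{s/2}v\|^2\qquad\text{whenever }\|v\|\le1.$$

*Proof.* With $\beta$ from Proposition 3, set

$$M=\int B^{-\mathrm ist/2}K^sB^{\mathrm ist/2}\beta(t)\,dt.$$

This matrix is real because $\beta$ is even. It is an average of unitary conjugates of $K^s$. The first claim follows since the sum of the $j$ largest eigenvalues is convex.

Now let $f(z)=K^{sz/2}B^{sz/2}v$, where all powers of $K$ are zero on its kernel. Then $\|f(\mathrm it)\|\le1$ and $\|f(1/s)\|^2=v^T\Sigma v$. The integral in Proposition 3 equals $v^TB^{s/2}MB^{s/2}v$. □

**Lemma 2.** *Let $T=T_{a,g}$ with $g=\lceil p/2\rceil+1$. For every fixed $F$ with $a$ columns,*

$$\mathbb E\|FTF^T\|_2\le\frac{6e^2}p\Big(\|F\|_2^2+\frac{\|F\|_F^2}p\Big).$$

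*Proof.* By orthogonal invariance, take $F=\mathrm{diag}(f_1,\dots,f_a)$ with $f_1\ge\dots\ge f_a\ge0$. Split the indices into consecutive groups of size $p$, the last one possibly smaller. By Proposition 5, each corresponding diagonal block of $T$ has expected norm at most

$$\frac{e^2(p+g)}{g^2-1}\le\frac{3e^2}{g-1}\le\frac{6e^2}p.$$

The norm of a psd matrix is at most the sum of the norms of its diagonal blocks. Hence $\mathbb E\|FTF^T\|_2\le(6e^2/p)\sum_{j\ge0}f_{jp+1}^2$. For $j\ge1$, the term $f_{jp+1}^2$ is at most the mean of $f_i^2$ over the preceding group. □

**Lemma 3.** *Let $N$ be binomial with parameters $m$ and $\pi\le1/4$, and put $y=m\pi$. Suppose that $x\ge0$ and $\epsilon=(x+1)/\sqrt y\le1/2$. Then each of the events $N\ge y+x\sqrt y$ and $N\le y-x\sqrt y$ has probability at least*

$$\frac17\exp\Big(-\frac{(x+1)^2}{2(1-\epsilon)(1-2\pi)}\Big)\ge\frac17e^{-2(x+1)^2}.$$

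*Proof.* On each side of $y$, at least $\sqrt y/2$ integers $a$ satisfy $x\sqrt y\le|a-y|\le(x+1)\sqrt y$. They all lie in $[y/2,3y/2]$. The standard Stirling bound gives $\Pr\{N=a\}\ge(8a)^{-1/2}e^{-mD}$, where $D$ is the binary relative entropy of $a/m$ with respect to $\pi$.

By Taylor's theorem, $D=(a/m-\pi)^2/(2w(1-w))$ for some $w$ between $a/m$ and $\pi$. Here $w(1-w)\ge\pi(1-\epsilon)(1-2\pi)$. Sum over $a$ and use $2\sqrt{12}<7$. □

## C. Proofs of the Results in Section 3.2.1

In this appendix we take $X=G^{1/2}$, so that $\Sigma$ and $\hat\Sigma$ have order $n\ge\ell$.

**Proof of Proposition 1:**

*Proof.* Work in an eigenbasis of $\hat\Sigma$, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. Put

$$k_1=k+\lfloor p/2\rfloor-1,\qquad g=\ell-k_1=\lceil p/2\rceil+1,\qquad b=\max\{\mu,\hat\lambda_{k_1+1}\}.$$

Since $\lfloor p/2\rfloor\hat\lambda_{k_1+1}^s\le\sum_{i>k}\hat\lambda_i^s$ and $\lfloor p/2\rfloor\ge p/3$, we have $b^s\le3\tau$.

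Split $\hat\Sigma=\mathrm{diag}(\Lambda_1,\Lambda_2)$ after coordinate $k_1$, and split $v$ and the rows of $\Omega$ in the same way. Almost surely, $\Omega_1^T$ has full column rank. Every $v$ that is feasible in (2) therefore satisfies

$$\Lambda_1^{r/2}v_1=-(\Omega_1^T)^+\Omega_2^T\Lambda_2^{r/2}v_2.\tag{5}$$

Let $D$ be diagonal, with $D_{ii}=(b/\hat\lambda_i)^{(r-s)/2}$ if $\hat\lambda_i>b$, and $D_{ii}=0$ otherwise. Then $0\preceq D\preceq I$, and $D$ vanishes outside the first $k_1$ coordinates. Moreover,

$$B^{s/2}=b^{(s-r)/2}D\hat\Sigma^{r/2}+R,\qquad\|R\|_2\le b^{s/2}.\tag{6}$$

Take $M$ from Lemma 1, and let $F$ consist of the first $k_1$ columns of $M^{1/2}D$. Lemma 1 gives $\|M\|_2\le\omega$ and $\|F\|_2^2+\|F\|_F^2/p\le\omega$. Put

$$A=F(\Omega_1^T)^+,\qquad E=b^{(s-r)/2}\Lambda_2^{r/2}.$$

As $E\preceq\Lambda_2^{s/2}$, we have $\|E\|_2^2\le3\tau$ and $\|E\|_F^2\le p\tau$. Combining (2), (5), (6) and Lemma 1,

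$$\|G-\hat G\|_2^{s/2}\le\sqrt{3\tau\omega}+\|A\Omega_2^TE\|_2.$$

Now $AA^T$ is distributed as $FT_{k_1,g}F^T$. Thus $\mathbb E\|A\|_2^2\le6e^2\omega/p$ by Lemma 2, and $\mathbb E\|A\|_F^2=\|F\|_F^2/(g-1)\le2\omega$. Since $\Omega_2$ is independent of $A$, part 3 of Proposition 5 yields

$$\mathbb E_\Omega\|G-\hat G\|_2^{s/2}\le(\sqrt3+e\sqrt6+\sqrt6)\sqrt{\tau\omega}\le\sqrt{120\,\tau\omega}.$$

As $s\ge2$, Jensen's inequality completes the proof. □

The next two lemmas bound $\mathbb E\tau$ and $\mathbb E\omega$, in the notation of Theorem 1. The first adapts a scalar argument of Ahle (2022). The second removes the dimension by means of the function $e^z-1-z$, as in Hsu et al. (2011).

**Lemma 4.** *For $s\ge2$, $\ \mathbb E\sum_{i>k}\lambda_i(\hat\Sigma)^s\le2d_k\,\mu^se^{s^2\nu/2}$.*

*Proof.* Let $\Pi$ project onto the orthogonal complement of $k$ leading eigenvectors of $\Sigma$. By interlacing, the sum is at most $\mathrm{Tr}[(\Pi\hat\Sigma\Pi)^s]$. Put $u=\log(1+s\nu)$. Proposition 4 gives

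$$\mathbb E\,\mathrm{Tr}\big(e^{u\Pi\hat\Sigma\Pi/\delta}-I\big)\le\mathrm{Tr}\big(e^{s\Pi\Sigma\Pi/\mu}-I\big)\le d_k(e^s-1),$$

where the last step uses convexity and $\Pi\Sigma\Pi\preceq\mu I$.

For $w\ge0$, we have $w^s\le2(s/e)^s(e^w-1)$. When $w\ge\log2$, this follows from $w^s\le(s/e)^se^w$. When $w<\log2$, it follows from $w^s\le w\le e^w-1$ and $2(s/e)^s\ge1$. Therefore,

$$\mathbb E\,\mathrm{Tr}[(\Pi\hat\Sigma\Pi)^s]\le2d_k(s\delta/u)^s.$$

Finally, $s\delta/u=\mu s\nu/\log(1+s\nu)\le\mu(1+s\nu/2)\le\mu e^{s\nu/2}$. □

**Lemma 5.** *For $t>0$ and $j\le n$, $\ \mathbb E\sum_{i\le j}\lambda_i(K)^t\le e^{t^2\nu/2}(2j+dt^2\nu)$.*

*Proof.* Put $u=t\nu$, $\psi(z)=e^z-1-z\ge0$, and

$$Z=\big((1-e^{-u})\Sigma-u\hat\Sigma\big)/\delta.$$

Proposition 4 gives $\mathbb E\,\mathrm{Tr}\,e^Z\le n$. Hence,

$$\mathbb E\,\mathrm{Tr}\,\psi(Z)\le-\mathbb E\,\mathrm{Tr}\,Z=(u-1+e^{-u})\frac d\nu\le\frac{dt^2\nu}2.\tag{7}$$

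Let $z_i=\max\{\lambda_i(Z),0\}$ and $c_i=(1-e^{-u})\lambda_i(K)-u$. We claim that $c_i\le\nu z_i$, and may assume $c_i>0$. There is an $i$-dimensional subspace on which $v^T\Sigma v\ge\lambda_i(K)v^TBv$. Since $B\succeq\hat\Sigma$ and $B\succeq\mu I$, every unit vector in it satisfies $v^TZv\ge c_iv^TBv/\delta\ge c_i/\nu$. The claim follows from the min-max principle.

Using $u/(1-e^{-u})\le e^{u/2}$, we obtain

$$\lambda_i(K)\le\frac u{1-e^{-u}}\Big(1+\frac{z_i}t\Big)\le e^{u/2+z_i/t}.$$

As $e^z\le2+2\psi(z)$, this gives $\lambda_i(K)^t\le e^{t^2\nu/2}(2+2\psi(z_i))$. Sum over $i\le j$ and apply (7). □

**Proof of Theorem 1:**

*Proof.* Lemma 4 gives $\mathbb E\tau\le(1+2d_k/p)\mu^se^{s^2\nu/2}$. For $t\ge s$, Jensen's inequality gives

$$\mathbb E\frac1j\sum_{i\le j}\lambda_i(K)^s\le\Big(\mathbb E\frac1j\sum_{i\le j}\lambda_i(K)^t\Big)^{s/t}.$$

By Lemma 5, the left side is thus at most $\kappa_j^s$, and so $\mathbb E\omega\le\kappa_1^s+(\ell/p)\kappa_\ell^s$. Since $s\ge2$, Hölder's inequality gives $\mathbb E(\tau\omega)^{1/s}\le(\mathbb E\tau\,\mathbb E\omega)^{1/s}$. Now apply Proposition 1. □

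**Proof of Corollary 1:**

*Proof.* Choose

$$a=3\sqrt{\delta\log d_*},\qquad\mu=\max\{\lambda,a^2\},\qquad t=3\sqrt{(\log d_*)/\nu},\qquad s=\min\{r,t\}.$$

Since $d_*\ge3$, we have $t\ge9\log d_*>2$. Also $d\le d_*-k-2$, so $2+dt^2\nu\le9d_*\log d_*\le4d_*^2$. Similarly,

$$\xi\le60(k+4)(d_*-k-1)\le15(d_*+3)^2\le60d_*^2.$$

Use $\kappa_\ell\le\kappa_1$, $\xi^{1/s}\le\xi^{1/r}\xi^{1/t}$ and $240d_*^4\le d_*^9$ in (3). This gives

$$\mathbb E\|G-\hat G\|_2\le\xi^{1/r}\mu\exp\Big(t\nu+\frac{9\log d_*}t\Big)=\xi^{1/r}\big(\sqrt\mu\,e^{a/\sqrt\mu}\big)^2.$$

As $a\le\sqrt\mu$, we have $\sqrt\mu\,e^{a/\sqrt\mu}\le\sqrt\mu+(e-1)a\le\sqrt\lambda+ea$. Finally, $3e<9$. □

## D. Proofs of the Worst-Case Results

**Proof of Proposition 2:**

*Proof.* If some heavy count is zero, its coordinate vector is feasible in (2), and $\Delta\ge\pi\theta$. So assume that all heavy counts are positive. Let $I$ and $J$ be the given sets of $i$ heavy and $j$ light blocks, and put $j'=j-p$. Then $j'\ge\max\{2,j/2\}$.

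Consider the vectors $z$ that are supported on the $k$ heavy coordinates and $J$, and satisfy $\Omega^Tz=0$. They form a uniformly distributed subspace of dimension $j'$. We may realize it as the range of a $(k+j)\times j'$ Gaussian matrix $\Gamma$. For such $z\neq0$, the vector with entries $v_l=N_l^{-r/2}z_l$ on this support is feasible in (2) after normalization. The squared norms of its heavy and light parts have ratio at least $(b/a)^r\|z_I\|^2/\|z_J\|^2$. Since $e^\theta-1\ge\theta$, it suffices to find $z$ with

$$\frac{\|z_I\|^2}{\|z_J\|^2}\ge c_\eta\frac jp\max\Big\{1,\frac ip\Big\}.\tag{8}$$

Let $\Gamma_I$ and $\Gamma_J$ be the corresponding row blocks, let $g^T$ be the first row of $\Gamma_I$, and put $T=(\Gamma_J^T\Gamma_J)^{-1}$. Choose $z=\Gamma Tg$. By orthogonal invariance, we may assume $g=\|g\|e_1$. Then $\|z_J\|^2=g^TTg$, the first entry of $z_I$ is $g^TTg$, and its other entries are conditionally independent normals of variance $\|Tg\|^2$.

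By block inversion, $Te_1=T_{11}(1,-w^T)^T$. Here $w$ is the vector of least-squares coefficients of the first column of $\Gamma_J$ on the other columns. Hence,

$$\frac{\|z_I\|^2}{\|z_J\|^2}=T_{11}\Big(\|g\|^2+\chi^2_{i-1}(1+\|w\|^2)\Big),$$

with $\chi_0^2=0$. The variables $1/T_{11}$ and $\|g\|^2$ have laws $\chi^2_{p+1}$ and $\chi^2_{j'}$. Given the other columns, $w$ is centered normal, with a covariance matrix distributed as $T_{j'-1,p+1}$. By part 1 of Proposition 5, $\|w\|^2$ is thus distributed as $\chi^2_{j'-1}/\chi^2_{p+2}$.

The laws of $\chi^2_l/l$, $l\ge1$, form a tight family in $(0,\infty)$. So with probability at least $1-\eta$, all five chi-square variables are within a factor depending only on $\eta$ of their means. The ratio is then at least a constant multiple of $(j/p)(1+(i-1)/p)$, which gives (8). □

**Proof of Theorem 2:**

*Proof.* Put $z=k\log k/m$. The claimed order is $(\min\{1,L/r\}+\sqrt z+z)/k$.

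*Upper bound.* Scale $G$ so that $nG^*_{ii}=1$. Then $\delta=1/m$, $\mathrm{Tr}(G)\le1$ and $\lambda\le1/k$. Put $x=\max\{k\lambda,z\}$, and suppose first that $L\le r$. Since $d_*\ge k$, the factor in Corollary 1 satisfies

$$\xi\le\frac{270e^{2L}}{\min\{1,x\}},\qquad\xi^{1/r}\lesssim\min\{1,x\}^{-1/3}.$$

If $z\ge1$, then $\log d_*\le\log(2m)\lesssim\log k$. Corollary 1 then bounds the entire error by a constant times $z/k$.

If $z<1$, then $x\le1$ and $d_*\le2k^2/x$. With $w=1+\log(1/x)$, we have $\log d_*\lesssim w\log k$ and $\log\xi\lesssim wL$. Expand the square in Corollary 1, and use $\xi^{1/r}-1\le\xi^{1/r}(\log\xi)/r$. Since $z\le\sqrt{xz}$, this gives

$$\mathbb E\|G-\hat G\|_2-\lambda\lesssim\frac{x^{-1/3}w}k\Big(\frac{xL}r+\sqrt{xz}+z\Big)\lesssim\frac{x^{1/8}}k\Big(\frac Lr+\sqrt z\Big).\tag{9}$$

Now suppose that $L>r$. The algorithm depends on $k$ and $p$ only through $\ell$. We may therefore apply the preceding case to $k'=\lceil\ell/2\rceil$ and $p'=\lfloor\ell/2\rfloor$, for which $\log(2k'/p')\le\log3<r$. As $k/2\le k'\le k$ and $\lambda_{k'+1}(G)\le1/k'$, the entire error is $\lesssim(1+\sqrt z+z)/k$.

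*Lower bound.* First take $\lceil\sqrt k\rceil\le k$ blocks of mass $\pi=\log k/(4m)$, so that $\lambda=0$. Each block is missed with probability $(1-\pi)^m\ge k^{-1/2}$. By (4), some block is missed with probability at least $1/2$, and then the normalized error is $\pi$. Thus $\mathcal E\ge\log k/(8m)$. This proves the claim when $z$ is bounded below. We may now assume that $z$ is smaller than a suitable absolute constant.

Use the matrix of Section 4.2 with $h=208k$ and $\pi=1/(211k)$. Put $y=m\pi$, $x=\frac12\sqrt{\log k}$, and

$$\theta=\theta_1+\theta_2,\qquad\theta_1=\tfrac12\min\{1,L/r\},\qquad\theta_2=x/\sqrt{3y}.$$

For small $z$, we have $(x+1)/\sqrt y\le1/2$. Then $\theta\le1$, and the masses sum to at most one.

By Lemma 3, each light count is at least $y$ with probability at least $1/52$. By (4), at least $2k$ light counts are this large with probability at least $1/2$.

A heavy count has mean $y'=ye^\theta\le3y$, and $y'-x\sqrt{y'}\le y'e^{-\theta_2}=ye^{\theta_1}$. By Lemma 3, it is at most $ye^{\theta_1}$ with probability at least $1/(7e^4k)$. By (4), some heavy count is this small with probability $\gtrsim1$.

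The first event is increasing in the light counts, and the second is decreasing in the heavy counts. By Proposition 6, they occur together with probability $\gtrsim1$. Proposition 2 with $\eta=1/2$ then applies, with $\rho\gtrsim e^{-r\theta_1}2k/p\ge1$. Hence,

$$\mathcal E\gtrsim\pi\theta\gtrsim\frac{\min\{1,L/r\}+\sqrt z}k.\qquad\square$$

**Proof of Theorem 3:**

*Proof.* Put $\nu_0=k/m$, $s=\min\{r,r_*\}$, and

$$\phi=k\Phi=\frac Ls+\frac{s\nu_0}2,\qquad\phi_0=\sqrt{2\nu_0\log k},\qquad\Theta=\phi+\max\{\phi,\phi_0\}.$$

We must show that $\mathcal E\sim\Theta/k$. The assumptions give $L\to\infty$ and $s\to\infty$. They also give $\Theta\to0$, because $L\le\log k$ and $\phi\le L/r+\phi_0$.

*Upper bound.* Take any sequence of matrices with $nG^*_{ii}=1$. By passing to subsequences, we may assume that $k\lambda$ converges in $[0,1]$. If the limit is zero, then $x\to0$ in (9), and the excess is $o(\Theta/k)$.

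Otherwise, apply Theorem 1 with this $s$ and $\mu=\lambda$. Then $\nu=\nu_0/(k\lambda)=O(\nu_0)$ and $d_k\le d=O(k)$. In $\kappa_\ell$ choose $t=s$, so that $dt^2\nu/\ell=O(L)$. In $\kappa_1$ choose $t=\sqrt{2\log k/\nu_0}\ge s$, so that $dt^2\nu=O(k\log k)$. Using $k\lambda\le1$, we obtain

$$\begin{aligned}
\frac{s\nu}2+\frac1s\log\Big[240\Big(1+\frac{2d_k}p\Big)\Big]&\le\frac{s\nu}2+\frac{L+O(1)}s\le(1+o(1))\frac\phi{k\lambda},\\
\log\big[(\ell/p)^{1/s}\kappa_\ell\big]&\le\frac{s\nu}2+\frac{L+O(\log L)}s\le(1+o(1))\frac\phi{k\lambda},\\
\log\kappa_1&\le\frac{t\nu}2+\frac{(1+o(1))\log k}t\le(1+o(1))\frac{\phi_0}{k\lambda}.
\end{aligned}$$

Bound $\kappa_1^s+(\ell/p)\kappa_\ell^s$ in (3) by twice its larger term. This gives

$$\mathbb E\|G-\hat G\|_2\le\lambda\exp\Big((1+o(1))\frac\Theta{k\lambda}\Big)=\lambda+(1+o(1))\frac\Theta k.$$

*Lower bound.* Fix $\varepsilon\in(0,1/2)$, and use the matrix of Section 4.2 with

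$$\theta=(1-2\varepsilon)\Theta,\qquad h=\lceil k/L\rceil,\qquad\pi=\frac1{ke^\theta+h}\sim\frac1k.$$

Both $k/p$ and $h/p$ equal $e^{L-o(L)}$. The mean counts are $y=m\pi$ and $ye^\theta$, and both are asymptotic to $1/\nu_0$.

Put $\alpha=s^2\nu_0/2\le L$ and $u=(1-\varepsilon)s\nu_0$, so that $u\to0$. Checking the cases $s=r$ and $s=r_*$ separately gives

$$ru+(1-\varepsilon)(L-\alpha)=(1-\varepsilon)r\phi.\tag{10}$$

Consider the event that a given light count is at least $ye^u$, and the event that a given heavy count is at most $ye^{\theta-u}$. Each is a deviation as in Lemma 3, with $x^2/2\sim(1-\varepsilon)^2\alpha$ and $(x+1)/\sqrt y\to0$. Each therefore has probability at least $e^{-(1-\varepsilon)\alpha-o(L)}$. The expected number of blocks of each kind is then at least $p\,e^{(1-\varepsilon)(L-\alpha)+\varepsilon L-o(L)}$. By (4), with probability tending to one, both numbers are at least

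$$2p\,e^{(1-\varepsilon)(L-\alpha)}.$$

In the same way, a heavy count is at most $ye^{\theta-(1-\varepsilon)\phi_0}$ with probability at least $k^{-(1-\varepsilon)^2-o(1)}$. By (4), some heavy count is this small with probability tending to one.

On these three events, apply Proposition 2 with $b=ye^u$. If $\phi\ge\phi_0$, take $a=ye^{\theta-u}$. Otherwise, take $a=ye^{\theta-(1-\varepsilon)\phi_0}$ and $i=1$. In both cases, (10) gives

$$\rho\ge c_\eta e^{(1-\varepsilon)r\Theta-r\theta}=c_\eta e^{\varepsilon r\Theta}\ge c_\eta e^{2\varepsilon L}\to\infty.$$

Thus $\mathcal E\ge(1-\eta-o(1))(1-2\varepsilon)\Theta/k$. Let $\eta$ and $\varepsilon$ tend to zero. □

**Proof of Corollary 2:**

*Proof.* We have $\tilde G_k=X^TPX$, where $P$ now projects onto $k$ leading eigenvectors of $\hat\Sigma$, or onto its range if the rank is smaller. For a unit vector $v$ with $Pv=0$,

$$v^T\Sigma v\le\lambda_1(K)\,v^TBv\le\lambda_1(K)\max\{\mu,\lambda_{k+1}(\hat\Sigma)\}.$$

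With $p=2$, the right side is at most $(2\tau\omega)^{1/s}$ for every $s\ge2$. So Proposition 1, Theorem 1, Corollary 1 and (9) hold for $\tilde G_k$, with $p=2$ and arbitrarily large $r$. For $r\ge r_*$ we have $\Theta=2\phi_0$, and the upper-bound proof of Theorem 3 gives $\mathcal E_{\rm std}\le(2+o(1))\phi_0/k$.

For the converse, use the lower-bound construction above with the same parameters. Then $u=(1-\varepsilon)\phi_0$ and $\theta<2u$. With probability tending to one, some light block $j$ thus has a strictly larger count than some heavy block $i$.

In that case, either $Pe_i=0$, or the range of $P$ contains $e_j$. In the latter case, $P$ has rank at most $k-1$ on the span of the heavy coordinates. Either way, $P$ annihilates a unit vector in that span, and the normalized excess is at least $\pi\theta\sim2(1-2\varepsilon)\phi_0/k$. Letting $\varepsilon\to0$ proves the first claim.

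Finally, let $p$ be fixed. Then $L\sim\log k$ and $r_*/L\to\infty$, so Theorem 3 applies. Since $\Phi\ge\sqrt{2L/(km)}$, it gives $\mathcal E\sim2\Phi$. For $r\le r_*$,

$$\Phi=\frac12\Big(\frac r{r_*}+\frac{r_*}r\Big)\sqrt{\frac{2L}{km}},$$

while $\Phi=\sqrt{2L/(km)}$ for $r\ge r_*$. The second claim follows. □
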